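# The doctrinal paradox: the price of admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee votes on $k\ge2$ premises to decide whether all of them are true. Alabert and Farré call a decision rule *admissible* if it treats the premises alike and more support for a premise never harms the conclusion. We ask how much accuracy this requirement costs. The competences of the members are unobserved and drawn independently from a law $F$ on $[\frac12,1]$ with mean in $(\frac12,1)$, and votes are independent given the competences. Rules are compared by the exponential rate at which they approach the ideal corner of ROC space as the committee grows.

For known $F$, we find the best admissible rate and a rule attaining it. The best unrestricted rate is strictly larger unless $F$ is a point mass, but by a factor of at most $4/3$ for two premises and $2^k/(2^{k-1}+1)$ in general. These constants are sharp. For unknown $F$, an admissible rule that matches the rate of issue-by-issue majority for every point mass cannot exceed it for any $F$. An explicit non-admissible rule matches it for point masses and exceeds it for every other $F$.

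**Keywords:** Doctrinal paradox, judgement aggregation, ROC space, monotonicity, error exponent.

## 1 Introduction: The doctrinal paradox and admissibility

Condorcet's jury theorem makes majority voting the natural way to settle one binary question. For a conjunction $P\wedge Q$ there are two natural ways. The *issue-by-issue* rule asks for a majority on each premise, and the *case-by-case* rule asks for a majority of members who accept both. Their possible disagreement is the *doctrinal paradox* (see Kornhauser and Sager [10]).

Alabert and Farré [1] compare these rules, and an intermediate *path-by-path* rule, through their false positive and false negative rates. They also single out a class of *admissible* rules, defined by symmetry and monotonicity. Their example of an excluded rule is plurality, which accepts $P\wedge Q$ when it is the most frequent of the four possible ballots.

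When members differ in competence, there is a reason to violate monotonicity. Suppose that the vote leaves little doubt that $P$ is true. A member who rejects both $P$ and $Q$ has probably made a mistake on $P$, so her objection to $Q$ deserves less weight. If she changes her vote on $P$ to yes, that objection becomes more credible, and the conclusion may become less likely. An admissible rule cannot follow this reasoning. Our question is: **how many more members does a committee need because its rule must be admissible?**

We answer it for independent random competences of at least $\frac12$, in the limit of small error probabilities. For two premises and a known law of competence, up to one third more members are needed, and this bound is sharp. The best admissible rate is attained in a two-parameter family that contains the three rules of [1]. We also treat the case where the law is unknown and no loss of rate is tolerated on committees of equal competence. Then no admissible rule improves on the rate of issue-by-issue voting, while one explicit non-admissible rule improves on it whenever competence varies.

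Probabilistic comparisons of the classical rules appear in List [11] and in Bovens and Rabinowicz [5]. The closest work to ours is that of Alabert, Farré and Montes [2], who optimise over admissible rules for a given common competence. Random competences on a single question are studied by Sapir [13].

The idea that answers to several questions reveal a voter's competence is well established; see Dawid and Skene [7] and Baharad et al. [4]. Gao, Lu and Zhou [9] find the optimal error exponent when individual competences are known, or can be estimated from many questions. Here the number of questions is fixed. Our formula for the unrestricted exponent is a routine application of Chernoff's theorem. To our knowledge, the admissible exponent, the sharp comparisons and the two results for an unknown law are new.

Sections 2, 3 and 4 introduce the rules, the model and the criterion, and their propositions are proved in the Appendix. Section 5 states and proves the main results. Section 6 gives numerical examples, and Section 7 discusses limitations and open questions.

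## 2 Decision rules

There are $k\ge2$ premises, and we write $M=2^{k-1}$. A *ballot* is a vector $v\in\{0,1\}^k$, where $v_i=1$ is a vote for premise $i$, and $|v|=\sum_i v_i$. A *table* $T$ records the number $T_v$ of the $n$ members who cast each ballot. A *decision rule* maps tables to $\{0,1\}$, with $1$ meaning that the conjunction is accepted.

**Definition 2.1** ([1], for $k=2$). A rule is *monotone* if changing one vote from $0$ to $1$ never changes the decision from $1$ to $0$. It is *admissible* if it is monotone and invariant under permutations of the premises.

For two premises we use the notation of [1]:

| | $Q$ | $\neg Q$ |
|---|---|---|
| $P$ | $x$ | $y$ |
| $\neg P$ | $z$ | $t$ |

For $0\le\lambda\le1$ and a quota $q$, the rule that accepts if and only if
$$x+\lambda\min(y,z)>qn \tag{1}$$
is admissible. With $q=\frac12$, the values $\lambda=1,\frac12,0$ give the issue-by-issue rule $R_1$, the path-by-path rule $R_2$ and the case-by-case rule $R_3$. The plurality rule $R_0$ accepts if and only if $x>\max(y,z,t)$. For general $k$, the rule $R_1$ requires a majority on every premise.

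For two premises, $R_1$ accepts exactly when $x>t$ and $(x-t)^2>(y-z)^2$. We shall study the following modification.

**Definition 2.2.** Put $\Delta=xt-yz$. For $k=2$, the rule $R_*$ accepts if and only if
$$x>t\qquad\text{and}\qquad (x-t)^2+\frac{8\,\Delta|\Delta|}{n^2}>(y-z)^2 . \tag{2}$$
For $k>2$, it accepts if and only if (2) holds for every pair of premises.

This rule is not monotone. It accepts $(x,y,z,t)=(3,2,0,2)$ and rejects $(3,4,0,0)$.

## 3 Probabilistic model of committee voting

A *state of nature* specifies which premises are true. In every state we assume:

- **(C1)** The committee size $n$ is odd.
- **(C2)** The members' competences are unobserved independent copies of a random variable $\Theta$ with law $F$ on $[\frac12,1]$ and mean $\theta\in(\frac12,1)$.
- **(C3)** Given the competences, all $nk$ votes are independent, and each is correct with probability equal to its author's competence.

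We call $F$ *homogeneous* if it is a point mass, which is the model of [1], and *heterogeneous* otherwise. An important example is
$$F_\varepsilon=(1-\varepsilon)\delta_{1/2}+\varepsilon\delta_1,\qquad 0<\varepsilon<1,$$
in which each member either guesses or is infallible.

Define the positive numbers
$$\gamma=\frac{\theta}{1-\theta},\qquad a_j=\mathbb E\big[\Theta^j(1-\Theta)^{k-j}\big]\quad(0\le j\le k),\qquad \rho_j=\frac{a_j}{a_{j-1}}\quad(1\le j\le k).$$
The ballots are independent and identically distributed. When all premises are true, their law is $p(v)=a_{|v|}$. In any other state, the law is obtained by reversing the votes on the false premises. We write $p'$ for the law when only premise $1$ is false.

Let $\nu$ and $\nu'$ be the laws $p$ and $p'$ conditioned on $v_1=0$. Let $\Lambda$ be the random variable $\rho_{|v|+1}$, where $v$ has law $\nu$.

**Proposition 3.1.** *We have $1\le\rho_1\le\dots\le\rho_k$, and*
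$$\mathbb E\Lambda=\gamma,\qquad 1\le\Lambda\le1+M(\gamma-1). \tag{3}$$
*The variable $\Lambda$ is constant if and only if $F$ is homogeneous.*

Write $\pi\preceq\pi'$ if ballots with laws $\pi$ and $\pi'$ can be coupled so that the first is at most the second in every coordinate.

**Proposition 3.2.** *(a) In any state where premise $1$ is false, the ballot law is $\preceq p'$. (b) We have $\nu\preceq\nu'$.*

## 4 False rates and error exponents

The *false negative rate* FNR of a rule is its probability of rejecting when all premises are true. Following [1], the *false positive rate* FPR is its largest probability of accepting over the other states. The criterion of [1] is the area of a triangle in ROC space,
$$\mathrm{AOT}=\tfrac12-\tfrac12(\mathrm{FPR}+\mathrm{FNR}).$$
From now on, a rule means a sequence of rules, one for each odd $n$.

**Definition 4.1.** The *exponent* of a rule $R$ under $F$ is
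$$E(R,F)=\liminf_{n\to\infty}\,-\frac1n\log(\mathrm{FPR}+\mathrm{FNR}).$$

Giving fixed positive weights to the two errors does not change the exponent. If the least value of $\mathrm{FPR}+\mathrm{FNR}$ in a class of rules is $e^{-nE+o(n)}$ with $E>0$, then the committee size needed to bring it below $\alpha$ is asymptotic to $\log(1/\alpha)/E$ as $\alpha\to0$. Ratios of exponents therefore measure ratios of committee sizes.

Write $D(\pi\|\sigma)=\sum\pi\log(\pi/\sigma)$, identifying a Bernoulli law with its parameter. We use three standard facts about $n$ independent observations (see Cover and Thomas [6, Chapter 11]). In them, $\sigma\ne\sigma'$ are strictly positive laws on a finite set.

- **(F1)** *Chernoff's theorem.* Let $e^{-C}=\min_{0\le s\le1}\sum\sigma^s\sigma'^{\,1-s}$. The least sum of the two error probabilities of a possibly randomised test between $\sigma$ and $\sigma'$ is $e^{-nC+o(n)}$. For the test choosing the larger likelihood, with ties broken arbitrarily, each error is at most $e^{-nC}$. At the minimising $s$, the law $\pi^*\propto\sigma^s\sigma'^{\,1-s}$ satisfies $D(\pi^*\|\sigma)=D(\pi^*\|\sigma')=C$.
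- **(F2)** Under $\sigma$, the empirical law belongs to a set $\mathcal A$ with probability at most $\exp(-n\inf_{\mathcal A}D(\cdot\|\sigma)+O(\log n))$.
- **(F3)** Events of probability at least $\frac12$ under a fixed law $\pi$ have probability at least $\exp(-nD(\pi\|\sigma)-o(n))$ under $\sigma$. This follows from the law of large numbers for the log-likelihood ratio.

**Proposition 4.2.** *Under (C1)–(C3), the exponent of $R_1$ and the largest exponent of any rule are, respectively,*
$$E_1=-\log\big(2(1-\theta)\sqrt\gamma\big)=D(\tfrac12\|\theta),\qquad E_{\rm all}=-\log\big(2(1-\theta)\,\mathbb E\sqrt\Lambda\big).$$
*The second is attained by accepting when the state with all premises true is the unique maximiser of the likelihood.*

## 5 Main results

Conditions (C1)–(C3) are in force throughout. Theorems 5.1 and 5.3 concern rules that may depend on $F$. Theorems 5.6 and 5.7 concern rules that do not.

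### 5.1 The best admissible rule

Put
$$g(s)=(1-\theta)\big(\mathbb E\Lambda^s+\gamma^{1-s}\big),\qquad E_{\rm adm}=-\log\min_{0\le s\le1}g(s).$$

**Theorem 5.1.** *Every monotone rule satisfies $\mathrm{FPR}+\mathrm{FNR}\ge e^{-nE_{\rm adm}-o(n)}$. The rule $R_F$ that accepts if and only if*
$$\sum_{v:\,v_i=1}T_v\log(\gamma\rho_{|v|})>n\log\gamma\qquad\text{for all } i=1,\dots,k \tag{4}$$
*is admissible and satisfies $\mathrm{FPR}+\mathrm{FNR}\le(k+1)e^{-nE_{\rm adm}}$. Hence $E_{\rm adm}$ is the largest exponent of an admissible rule.*

The rule $R_F$ weighs each supporter of a premise by the rest of her ballot, but counts all its opponents equally. The proof pools the ballots on which the likelihood ratio runs against the required order, an idea familiar from isotonic regression [3].

*Proof.* Replace every ballot with $v_1=0$ by a single symbol $*$. Let $\bar p$ and $\bar p'$ be the resulting images of $p$ and $p'$. A ballot with $v_1=1$ has probabilities $a_{|v|}$ and $a_{|v|-1}$ under these laws, and $*$ has probabilities $1-\theta$ and $\theta$. Therefore
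$$\sum\bar p^{\,s}\,\bar p'^{\,1-s}=g(s).$$

Let $R$ be monotone. Construct a randomised test between $\bar p$ and $\bar p'$ by replacing each $*$ with an independent ballot of law $\nu'$ and then applying $R$.

Under $\bar p'$, the reconstructed ballots have law $p'$, so the test accepts with probability at most the FPR of $R$. Under $\bar p$, their law is $\succeq p$ by Proposition 3.2(b). By monotonicity, the test then rejects with probability at most the FNR of $R$. Now (F1) gives the lower bound.

The weights $\log(\gamma\rho_j)$ are positive and non-decreasing in $j$, so $R_F$ is admissible. Condition (4) for $i=1$ says that $\bar p$ has larger likelihood than $\bar p'$. By (F1), it fails under $p$, and holds under $p'$, with probability at most $e^{-nE_{\rm adm}}$ in each case. Symmetry and a union bound give $\mathrm{FNR}\le ke^{-nE_{\rm adm}}$. Symmetry and Proposition 3.2(a) give $\mathrm{FPR}\le e^{-nE_{\rm adm}}$. ∎

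**Corollary 5.2.** *Let $k=2$. Then $R_F$ is the rule (1) with*
$$\lambda=\frac{\log(\gamma\rho_1)}{\log(\gamma\rho_2)},\qquad q=\frac{\log\gamma}{\log(\gamma\rho_2)}.$$
*As $F$ varies, $\lambda$ takes exactly the values in $(\frac13,1]$, and $\lambda=1$ if and only if $F$ is homogeneous. A rule (1) with any other coefficient $\lambda'\in[0,1]$ has exponent smaller than $E_{\rm adm}$, even if its quota depends on $n$.*

Thus the path-by-path score $x+\frac12\min(y,z)$, with a suitable quota, is optimal among admissible rules for some heterogeneous committees. The case-by-case score $x$ never is.

*Proof.* The formulas follow by dividing (4) by $\log(\gamma\rho_2)$. Proposition 3.1 gives
$$1\le\rho_1\le\gamma\le\rho_2\le2\gamma-1<\gamma^2 .$$
So $\frac13<\lambda\le1$, with equality exactly in the homogeneous case. For $F_\varepsilon$ we have $\rho_1=1$ and $\rho_2=2\gamma-1$, so $\lambda\to\frac13$ as $\varepsilon\to0$. Mixtures of $F_\varepsilon$ with a point mass give all intermediate values, by continuity.

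Suppose that a coefficient $\lambda'$ and quotas $q_n$ attain $E_{\rm adm}$. We may assume $q_n\in[-1,1]$ and pass to a subsequence on which $q_n\to q'$. For a ballot law $\pi$, put $S(\pi)=\pi_x+\lambda'\min(\pi_y,\pi_z)$.

If $S(\pi)<q'$, the rule rejects with probability tending to one under $\pi$, and (F3) forces $D(\pi\|p)\ge E_{\rm adm}$. The same argument applies to false positives. By continuity and convexity of the divergence,
$$D(\pi\|p)\le E_{\rm adm}\ \Rightarrow\ S(\pi)\ge q',\qquad D(\pi\|p')\le E_{\rm adm}\ \Rightarrow\ S(\pi)\le q'. \tag{5}$$

Take a law $\bar\pi$ on $\{x,y,*\}$ with $D(\bar\pi\|\bar p)\le E_{\rm adm}$. Splitting $*$ according to $\nu$ gives a ballot law with the same divergence from $p$. Hence (5) yields $\bar\pi_x+\lambda'\bar\pi_y\ge q'$.

Now take the law $\pi^*$ of (F1) for $\bar p,\bar p'$, and split $*$ according to $\nu'$. The result has divergence $E_{\rm adm}$ from $p'$. Its mass at $z$ is at least its mass at $y$, because
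$$(1-\theta)^s\theta^{1-s}\,\frac{a_2}{\theta}\ \ge\ \frac{a_2}{\gamma}\ \ge\ a_1\ \ge\ a_1^sa_0^{1-s}.$$
So (5) yields $\pi^*_x+\lambda'\pi^*_y\le q'$.

Consequently, the strictly positive law $\pi^*\ne\bar p$ minimises $\bar\pi_x+\lambda'\bar\pi_y$ subject to $D(\bar\pi\|\bar p)\le E_{\rm adm}$. By Lagrange multipliers, $(1,\lambda',0)$ is a linear combination of $(1,1,1)$ and $\log(\pi^*/\bar p)$. The latter vector is a linear combination of $(1,1,1)$ and $(1,\lambda,0)$. Hence $\lambda'=\lambda$. ∎

### 5.2 The price of admissibility

**Theorem 5.3.** *If $F$ is homogeneous, then $E_1=E_{\rm adm}=E_{\rm all}$. If $F$ is heterogeneous, then*
$$1<\frac{E_{\rm all}}{E_{\rm adm}}\le\frac{2^k}{2^{k-1}+1},\qquad\qquad 1<\frac{E_{\rm adm}}{E_1}\le\frac{2^{k-1}+1}{2}.$$
*Both ratios tend to their upper bounds for $F_\varepsilon$ as $\varepsilon\to0$.*

For two premises the bounds are $\frac43$ and $\frac32$. For every $k$, admissibility costs less than a factor of two, whereas the cost of voting issue by issue can be exponential in $k$.

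The upper bounds come from the next two lemmas. Write $B=e^{-E_{\rm all}}$, $B_1=e^{-E_1}$ and $r=\gamma-1$.

**Lemma 5.4.** *With $\kappa=(M+1)/(2M)$, we have $\frac12(B+B_1)\le B^{\kappa}$.*

**Lemma 5.5.** *For $0\le s\le1$, we have $\mathbb E\Lambda^s\ge\gamma^sB_1^{M-1}$.*

*Proof of Lemma 5.4.* Put
$$\delta=2(1-\theta),\qquad \eta=\frac\delta M\big(\sqrt{1+Mr}-1\big),\qquad \beta=\delta+\eta .$$
The square root lies above its chord on $[1,1+Mr]$. By (3), $\beta\le\delta\,\mathbb E\sqrt\Lambda=B\le B_1<1$.

Let $h=1-\beta$ and $\mu=1-1/M$. From $(1+M\eta/\delta)^2=1+Mr$ and $r=2(1-\delta)/\delta$ we get $M\eta^2=2\delta h$. It follows that
$$B_1^2=\delta(2-\delta)=\beta^2+2\mu h\delta,\qquad \delta\Big(\beta+\frac hM\Big)=\delta\beta+\frac{\eta^2}2\le\beta^2 .$$
Therefore
$$\Big(\frac{\beta+B_1}2\Big)^2\le\frac{\beta^2+B_1^2}2=\beta^2+\mu h\delta\le\beta^2\Big(1+\frac{\mu h}{\beta+h/M}\Big)=\frac{\beta^2}{\mu\beta+1-\mu}\le\beta^{2-\mu},$$
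where the last step is the weighted arithmetic–geometric mean inequality.

Since $2-\mu=2\kappa$, this says that $B_1\le2\beta^\kappa-\beta$. The function $u\mapsto2u^\kappa-u$ is increasing on $(0,1]$, because $\frac12<\kappa<1$. Hence $B_1\le2B^\kappa-B$. ∎

*Proof of Lemma 5.5.* The cases $s=0,1$ are clear, so let $0<s<1$. Write $\gamma=e^{2\ell}$, so that $E_1=\log\cosh\ell$. Put $L=\Lambda/\gamma$ and $Y=\mathbb EL^s$. By (3), $\mathbb E(\Lambda-1)^2\le Mr^2$, and thus
$$\mathbb EL=1,\qquad L\ge1/\gamma,\qquad \operatorname{Var}L\le(M-1)(1-1/\gamma)^2 .$$

Let $\varphi(u)=1+s(u-1)-u^s$. Taylor's formula gives
$$\frac{\varphi(u)}{(u-1)^2}=s(1-s)\int_0^1(1-\tau)\big(1+\tau(u-1)\big)^{s-2}\,d\tau,$$
which decreases in $u$. Hence $1-Y=\mathbb E\varphi(L)\le(M-1)\varphi(1/\gamma)$.

Let $\psi(u)=u/(1-e^{-u})$. Since $Y\in[e^{-2s\ell},1]$ and $-\log$ is convex,
$$-\log Y\le(1-Y)\,\psi(2s\ell)\le(M-1)\,\varphi(1/\gamma)\,\psi(2s\ell).$$
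The function $\psi$ is increasing and convex on $(0,\infty)$, as one sees from $\psi(2u)=u+u\coth u$. So
$$\varphi(1/\gamma)\,\psi(2s\ell)=2s\ell\,\frac{\psi(2\ell)-\psi(2s\ell)}{\psi(2\ell)}\le4s(1-s)\,\ell^2\,\frac{\psi'(2\ell)}{\psi(2\ell)}\le\frac\ell2\big(1-\ell(\coth\ell-1)\big).$$

As $\ell\ge\tanh\ell$, the last expression is at most $\frac\ell2\tanh\ell$. By concavity of $\tanh$, this is at most $\int_0^\ell\tanh u\,du=E_1$. Thus $-\log Y\le(M-1)E_1$. ∎

*Proof of Theorem 5.3.* If $\Lambda$ is constant, the three formulas agree. Otherwise, Jensen's inequality gives $B<B_1$. Then $g(\frac12)=\frac12(B+B_1)<B_1$, so $E_{\rm adm}>E_1$. For $0<s<1$ it also gives
$$g(s)>(1-\theta)\,\mathbb E\big[\Lambda^s+\Lambda^{1-s}\big]\ge B .$$
Since $g(0)=g(1)=1>B$, we obtain $E_{\rm adm}<E_{\rm all}$.

Lemma 5.4 gives $E_{\rm adm}\ge-\log g(\frac12)\ge\kappa E_{\rm all}$. Lemma 5.5 gives, for every $s$,
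$$g(s)\ge2(1-\theta)\sqrt{\gamma^{1-s}\,\mathbb E\Lambda^s}\ge B_1^{(M+1)/2}.$$
These are the two upper bounds.

For sharpness, fix $k$ and let $r\to0$. By (3) and $1-\theta=1/(2+r)$, a Taylor expansion gives
$$g(s)=1-\tfrac14s(1-s)\big(2r^2+\operatorname{Var}\Lambda\big)+O(r^3),$$
uniformly in $s$ and $F$. Expanding $B_1$ and $B$ in the same way, we get, with errors $O(r^3)$,
$$E_1\approx\frac{r^2}8,\qquad E_{\rm adm}\approx\frac{r^2}8+\frac{\operatorname{Var}\Lambda}{16},\qquad E_{\rm all}\approx\frac{r^2}8+\frac{\operatorname{Var}\Lambda}8 . \tag{6}$$
For $F_\varepsilon$, the variable $\Lambda$ equals $1+Mr$ with probability $1/M$, and $1$ otherwise. Its variance is $(M-1)r^2$, which gives both limits. ∎

### 5.3 Unknown law of competence

The rule $R_1$ needs no knowledge of $F$, and it has the best exponent for every homogeneous committee. We now ask whether a rule can keep both properties and do better on heterogeneous committees.

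**Theorem 5.6.** *Let $R$ be a monotone rule, not depending on $F$, such that $E(R,F)\ge E_1(F)$ for every homogeneous $F$. Then $E(R,F)\le E_1(F)$ for every $F$.*

*Proof.* Fix $F$, with its $\theta$, $p$ and $a_0$. Choose $\tilde\theta\in(\frac12,1)$ with $\tilde\theta^{\,k-1}\ge1-a_0$, and take $u\in(1-\tilde\theta,\frac12)$.

Define two ballot laws in which $v_1=1$ has probability $u$. Under $\pi$, the other votes have their conditional law under $p$ given $v_1$. Under $\tilde\pi$, they are Bernoulli$(\tilde\theta)$ variables, independent of each other and of $v_1$.

Given $v_1$, the other votes are all zero with probability at least $a_0$ under $\pi$. They are all one with probability at least $1-a_0$ under $\tilde\pi$. We can couple the ballots so that they share $v_1$ and at least one of these two events always occurs. Thus $\pi\preceq\tilde\pi$.

Consider the homogeneous committee of competence $\tilde\theta$, in the state where only premise $1$ is false. The divergence of $\tilde\pi$ from its ballot law is
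$$D(u\|1-\tilde\theta)<D(\tfrac12\|1-\tilde\theta)=E_1(\delta_{\tilde\theta}).$$
By (F3) and the hypothesis, $R$ accepts with probability less than $\frac12$ under $\tilde\pi$ for all large $n$. By monotonicity, the same holds under $\pi$.

A second use of (F3) gives $E(R,F)\le D(\pi\|p)=D(u\|\theta)$. Let $u\uparrow\frac12$. ∎

Without monotonicity the answer changes.

**Theorem 5.7.** *The rule $R_*$ of Definition 2.2 has the following properties.*

*(a) For every $k\ge2$, $E(R_*,F)=E_1(F)$ if $F$ is homogeneous, and $E(R_*,F)>E_1(F)$ if $F$ is heterogeneous.*

*(b) For $k=2$, there is an absolute constant $C$ such that, for all $F$,*
$$E(R_*,F)\ge\big(1-C(2\theta-1)\big)E_{\rm adm}(F).$$

So, for two premises and mean competence near $\frac12$, the rule $R_*$ does essentially as well without knowing $F$ as any admissible rule that knows it.

For the proof, code the votes on two premises as $\xi_1,\xi_2\in\{-1,1\}$. A law $\pi$ of this pair is determined by its means $d_1,d_2$ and its covariance $c$:
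$$4\pi(\xi_1,\xi_2)=(1+d_1\xi_1)(1+d_2\xi_2)+c\,\xi_1\xi_2 .$$
Let $\pi_0$ be the uniform law, and let
$$K(d)=D\big(\tfrac{1+d}2\,\big\|\,\tfrac12\big)=\sup_{A\in\mathbb R}\,(Ad-\log\cosh A).$$
Note that $K(0)=0$ and $K''(d)=1/(1-d^2)$.

**Lemma 5.8.** *If $d_1,d_2\ge0$, $c\le0$ and $2d_1d_2\le c^2$, then $d_1+d_2\le1$ and $D(\pi\|\pi_0)\ge K(d_1+d_2)$.*

*Proof of Lemma 5.8.* If $c=0$, then $\pi$ is a product law with one mean equal to zero, and equality holds. Assume $c<0$, so that $d_1,d_2<1$. Put
$$N=(1-d_1^2)(1-d_2^2),\qquad W=(1+d_1\xi_1)(1+d_2\xi_2).$$

Let $H(\tau)$ be the divergence from $\pi_0$ of the law $(W+\tau\xi_1\xi_2)/4$. Then $H(0)=K(d_1)+K(d_2)$ and $H'(0)=0$. For $c<\tau\le0$, convexity of $1/u$ gives
$$H''(\tau)=\frac14\sum_\xi\frac1{W+\tau\xi_1\xi_2}\ge\frac14\sum_\xi\Big(\frac1W-\frac{\tau\xi_1\xi_2}{W^2}\Big)=\frac1N-\frac{4\tau d_1d_2}{N^2}\ge\frac1N .$$
Since $c^2/2\ge d_1d_2$, we obtain
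$$D(\pi\|\pi_0)\ge K(d_1)+K(d_2)+\frac{d_1d_2}N . \tag{7}$$

Let $m=\sqrt{d_1d_2}$. Because $\pi(-1,-1)\ge0$,
$$\sqrt2\,m\le|c|\le(1-d_1)(1-d_2)\le(1-m)^2,$$
which forces $m<\frac13$. Also $(1+d_1)(1+d_2)\ge(1+m)^2\ge\frac{16}3m$. Hence
$$N\ge\tfrac{16\sqrt2}3\,m^2\ge3(2m^2+m^4),$$
and therefore
$$1-(d_1+d_2)^2=N-2m^2-m^4\ge\tfrac23N>0 .$$

Let $U$ be the sum of independent uniform variables on $[0,d_1]$ and $[0,d_2]$. Using $d_1^2+d_2^2\ge2m^2$ and $m<\frac13$,
$$\mathbb EU^2=\frac{d_1^2+d_2^2}3+\frac{m^2}2\le\frac23\big(d_1^2+d_2^2-m^4\big)=\frac23(1-N).$$
Integrating $K''$ over the rectangle, we conclude that
$$K(d_1+d_2)-K(d_1)-K(d_2)=d_1d_2\,\mathbb E\frac1{1-U^2}\le d_1d_2\Big(1+\frac{\mathbb EU^2}{1-(d_1+d_2)^2}\Big)\le\frac{d_1d_2}N .$$
Together with (7), this proves the lemma. ∎

*Proof of Theorem 5.7.* The votes on any two premises follow the model with $k=2$ and the same $F$. In this proof, $p$ and $a_j$ refer to that model.

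The empirical law of a table has $d_1+d_2=2(x-t)/n$, $d_1-d_2=2(y-z)/n$ and $c=4\Delta/n^2$. So (2) fails exactly on the compact set
$$\mathcal A=\{\pi:\ d_1+d_2\le0\ \text{ or }\ 2d_1d_2+c|c|\le0\}.$$

A false negative requires the empirical law of some pair to lie in $\mathcal A$. For a false positive, fix a pair containing a false premise and reverse the votes on its false premises, which turns its ballot law into $p$. One reversal changes the sign of $2d_1d_2+c|c|$, and two reversals change the sign of $d_1+d_2$. In both cases, acceptance puts the reversed empirical law in $\mathcal A$. By (F2),
$$E(R_*,F)\ge\min_{\pi\in\mathcal A}D(\pi\|p). \tag{8}$$

*(a)* Write
$$p(\xi)=\frac{\exp\big(A(\xi_1+\xi_2)+J\xi_1\xi_2\big)}{4Z},\qquad e^{4A}=\frac{a_2}{a_0},\qquad e^{4J}=\frac{\rho_2}{\rho_1}.$$
Here $A>0$ and $J\ge0$, with $J>0$ exactly when $F$ is heterogeneous. The marginal of $p$ gives $4\theta(1-\theta)=\cosh(A+J)\cosh(A-J)/Z^2$. Thus
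$$E_1=\log Z-\tfrac12\log(\cosh^2A+\sinh^2J)=\log Z-\tfrac12\log(\cosh^2J+\sinh^2A).$$
Moreover,
$$D(\pi\|p)=D(\pi\|\pi_0)-A(d_1+d_2)-J(c+d_1d_2)+\log Z .$$

Every $\pi\in\mathcal A$ falls into one of three cases.

1. *Some $d_i$ is negative.* Passing to that marginal, $D(\pi\|p)\ge D(\frac{1+d_i}2\|\theta)>E_1$.

2. *We have $d_1=d_2=0$ and $c>0$.* Then
$$D(\pi\|p)=K(c)-Jc+\log Z\ge\log Z-\log\cosh J>E_1 .$$

3. *We have $d_1,d_2\ge0$, $c\le0$ and $2d_1d_2\le c^2$.* Then $c+d_1d_2\le0$, since $|c|\le1$. Lemma 5.8 gives
$$D(\pi\|p)\ge K(d_1+d_2)-A(d_1+d_2)+\log Z\ge\log Z-\log\cosh A\ge E_1,$$
and the last inequality is strict if $J>0$.

So the minimum in (8) is at least $E_1$, and it is strictly larger for heterogeneous $F$. For homogeneous $F$, no exponent exceeds $E_{\rm all}=E_1$.

*(b)* Put $\varepsilon=2\theta-1$ and $b=\mathbb E(2\Theta-1)^2\in[0,\varepsilon]$. By enlarging $C$, it suffices to treat small $\varepsilon$. All error terms below are uniform in $F$.

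We have $4(a_2,a_1,a_0)=(1+2\varepsilon+b,\ 1-b,\ 1-2\varepsilon+b)$. This gives $r=2\varepsilon+O(\varepsilon^2)$ and $\operatorname{Var}\Lambda=4b^2+O(\varepsilon^3)$. By (6),
$$2E_{\rm adm}=\varepsilon^2+\tfrac12b^2+O(\varepsilon^3).$$

Let $\pi\in\mathcal A$. We claim that $2D(\pi\|p)\ge\varepsilon^2+\frac12b^2-O(\varepsilon^3)$. This is clear if $D(\pi\|p)>\varepsilon^2$. Otherwise, Pinsker's inequality puts $\pi$ within $O(\varepsilon)$ of $p$, and hence of $\pi_0$. A Taylor expansion then gives
$$2D(\pi\|p)=(d_1-\varepsilon)^2+(d_2-\varepsilon)^2+(c-b)^2+O(\varepsilon^3).$$
If $d_1+d_2\le0$, the sum of squares is at least $2\varepsilon^2$. If $2d_1d_2+c|c|\le0$, it equals
$$(d_1+d_2-\varepsilon)^2+\varepsilon^2-2d_1d_2+(c-b)^2\ \ge\ \varepsilon^2+c|c|+(c-b)^2\ \ge\ \varepsilon^2+\tfrac12b^2 .$$
This proves the claim. By (8), $E(R_*,F)\ge E_{\rm adm}-O(\varepsilon^3)$. Since $E_{\rm adm}\ge E_1\ge\varepsilon^2/2$, part (b) follows. ∎

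## 6 Examples

The following table evaluates the formulas for two premises. Its last two columns are the parameters of the optimal admissible rule (1).

| $F$ | $\theta$ | $E_1$ | $E_{\rm adm}$ | $E_{\rm all}$ | $\lambda$ | $q$ |
|---|---|---|---|---|---|---|
| point mass | 0.75 | 0.144 | 0.144 | 0.144 | 1 | 0.5 |
| uniform on $[\frac12,1]$ | 0.75 | 0.144 | 0.148 | 0.152 | 0.762 | 0.467 |
| $F_{0.5}$ | 0.75 | 0.144 | 0.178 | 0.212 | 0.406 | 0.406 |
| $F_{0.2}$ | 0.60 | 0.0204 | 0.0277 | 0.0349 | 0.369 | 0.369 |
| $F_{0.02}$ | 0.51 | 0.000200 | 0.000296 | 0.000392 | 0.338 | 0.338 |

In the small-error limit, admissibility requires about 3% more members for the uniform law. It requires about 26% more when one member in five is infallible and the others guess.

Under $F_\varepsilon$, the likelihood of a state increases with the number of ballots that match it exactly, and depends on nothing else. The maximum likelihood rule is therefore plurality. So $R_0$, the non-admissible example of [1], is the rule that approaches the extremal factor $4/3$.

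At the other end of the same family,
$$\lambda=q=\frac{\log\gamma}{\log(\gamma(2\gamma-1))}\longrightarrow\frac12\qquad(\varepsilon\to1).$$
These are the parameters of the path-by-path rule. It thus appears as the limiting form of $R_F$ for committees of experts with a few guessers.

## 7 Discussion

At the level of exponents, admissibility is free when competences are equal and has a positive cost whenever they vary. By (6), for fixed $k$ and mean competence near $\frac12$, admissible rules recover half of the possible gain over issue-by-issue voting, up to third-order terms. The limitations in Theorems 5.1 and 5.6 use only monotonicity, so giving up symmetry between premises or between members would not remove them.

Theorem 5.7 is reminiscent of Stein's phenomenon [14], since treating several questions jointly improves on treating each separately. The general problem of finding one test with good exponents across a family of laws is studied by Feder and Merhav [8]. Here such a test exists, and Theorem 5.6 shows that it cannot be monotone.

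The results have three main limitations.

- *They are asymptotic.* Equal exponents do not imply equal error rates, and we do not claim that $R_*$ improves on $R_1$ at any given committee size.
- *Individual competences are unobserved.* When they are known, the classical weights of Nitzan and Paroush [12] apply to each premise, and the rest of a ballot says nothing further about its author.
- *Voting is sincere.* A non-monotone rule may invite members to misreport one premise in order to gain credibility on another.

We do not know whether a single rule, independent of $F$, can have exponent at least $E_{\rm adm}(F)$ for every $F$. Theorem 5.7(b) proves this only approximately, for two premises and $\theta$ near $\frac12$. We also leave open the price of monotonicity for conclusions other than a conjunction.

## Appendix

**Proof of Proposition 3.1.** Since $\Theta\ge1-\Theta$, we have $a_j\ge a_{j-1}$. The Cauchy–Schwarz inequality gives $a_j^2\le a_{j-1}a_{j+1}$, so the $\rho_j$ are non-decreasing. For $j=k-1$, equality holds only if $(1-\Theta)/\Theta$ is constant. Conversely, a constant $\Theta$ makes all the $\rho_j$ equal. As $\Lambda$ takes each value $\rho_j$ with positive probability, it is constant exactly in the homogeneous case.

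Next,
$$\mathbb E\Lambda=\frac1{1-\theta}\sum_{v:\,v_1=0}a_{|v|+1}=\gamma .$$
Among the $M$ ballots with $v_1=0$, the ballot $(0,1,\dots,1)$ has maximal probability. So $\Lambda$ takes its largest value $\rho_k$ with probability at least $1/M$. Since $\Lambda\ge1$, this gives $\gamma-1\ge(\rho_k-1)/M$. ∎

**Proof of Proposition 3.2.** Given $\Theta$, a false premise receives a vote with probability $1-\Theta\le\Theta$. Coupling the votes one by one proves (a).

For (b), condition on $v_1=0$. The competence then has law $(1-u)F(du)/(1-\theta)$ in the state of $p$, and law $uF(du)/\theta$ in the state of $p'$. For every bounded increasing $f$ we have $\operatorname{Cov}(f(\Theta),\Theta)\ge0$. So the first law is stochastically below $F$, and the second is stochastically above it.

In both states, the remaining votes are independent Bernoulli variables whose parameter is the competence. Couple the competences in order, and then the votes. ∎

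**Proof of Proposition 4.2.** Let $\tau_n=\mathbb P\{\mathrm{Bin}(n,\theta)<n/2\}=e^{-nD(1/2\|\theta)+o(n)}$. The rule $R_1$ has $\tau_n\le\mathrm{FNR}\le k\tau_n$ and $\mathrm{FPR}\le\tau_n$. This gives its exponent.

The function $s\mapsto\sum p^sp'^{\,1-s}$ is convex and symmetric about $\frac12$, where it equals $2(1-\theta)\mathbb E\sqrt\Lambda$. By (F1), every rule has $\mathrm{FPR}+\mathrm{FNR}\ge e^{-nE_{\rm all}-o(n)}$.

For the converse, let $v^S$ be the ballot $v$ with the coordinates in $S$ reversed. Put $f=\sqrt p$ and $G(S)=\sum_vf(v)f(v^S)$. The function $f$ is non-decreasing, so for $i\notin S$,
$$G(S)-G(S\cup\{i\})=\sum_{v:\,v_i=1}\big(f(v)-f(v^{\{i\}})\big)\big(f(v^S)-f(v^{S\cup\{i\}})\big)\ge0 .$$
By symmetry, $G(S)\le G(\{1\})=e^{-E_{\rm all}}$ for every non-empty $S$.

Apply (F1) to $p$ and the law of the state whose false premises form $S$, and take a union bound over $S$. The maximum likelihood rule then has $\mathrm{FNR}\le(2^k-1)e^{-nE_{\rm all}}$ and $\mathrm{FPR}\le e^{-nE_{\rm all}}$. ∎
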